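\documentclass{ifacconf}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Approximate Averaging of a Static 3D Target Pose
under Imperfect Visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the averaging theorem of
Hatanaka, Nishi and Fujita for the networked visual motion observer.
As in their work, the target is static and is seen by a fixed subset of the
cameras, the graph is fixed, undirected and connected, and the measured
orientations and initial estimates lie less than $\pi/2$ from the average.
The proof consists of a minimum principle, one energy identity in unit
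quaternions and a compactness argument.
It also strengthens the theorem: any prescribed ultimate accuracy is attained,
in orientation as well as in position, once the ratio of the visual gain to
the mutual gain is below a threshold, which we do not compute.
The orientation offset of the original statement and its additional
restriction on the spread of the measurements are both removed.
\end{abstract}

\end{frontmatter}


\section{Introduction}

Cameras that observe one object from different places disagree about its
pose, because none of them is perfectly calibrated or localized.
Some of them may not see the object at all.
A natural goal for such a visual sensor network is that every camera learns
the average of the available poses by communicating with its neighbors.

For a single camera, \cite{TCST07} estimate the pose by the
{\it visual motion observer}.
\cite{CDC11} and \cite{HF} couple such observers through the
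synchronization law of \cite{TAC12}, and analyze the resulting
{\it networked visual motion observer} when every camera sees the target.
\cite{HNF} admit cameras without measurements.
Their main theorem states that, for a static target and suitable initial
estimates, strong coupling makes the ultimate position error arbitrarily
small and reduces the orientation error up to an offset.
Its proof combines a trace inequality for triples of rotations,
a nonsmooth argument which drives all estimates into a small ball,
path counting on spanning trees, and an auxiliary optimization problem for
the cameras without measurements.
We know of no shorter proof in the later literature.

Meanwhile, useful tools have been developed for neighboring problems.
\cite{PBD} write attitude synchronization laws in unit quaternions and obtain
invariant cones by following the extremal agent.
\cite{Markley} identify the average of rotations with a leading eigenvector
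of a $4\times 4$ matrix.
For linear coupling in Euclidean space, \cite{Kim} and \cite{LS} show that a
strongly coupled network follows the average of its vector fields, provided
that this {\it blended dynamics} is suitably stable.
On $SO(3)$, \cite{WR} obtain exact distributed optimization over trees by a
discontinuous law, which differs from the smooth observer studied here.

In this paper, we prove the theorem of \cite{HNF} without any of the four
ingredients of its original proof.
The idea is to measure the orientation errors by the sum of the real parts of
their quaternions.
Every communication link then dissipates energy, and the visual feedback has
to be examined only at the states where no link dissipates.
There its sign can be read off directly.
We borrow the quaternion form of the dynamics, the eigenvector description of
the average and the strong coupling viewpoint from the works above, but we
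derive everything that we use.
Positions and orientations are treated together, and the cameras without
measurements need no separate argument.
Under the original assumptions, less one smallness condition, we obtain the
conclusion with no offset.


\section{Problem Statement}

\subsection{Situation under Consideration}

We adopt the setting of \cite{HNF}.
The cameras are indexed by $\V:=\{1,\dots,n\}$, and those in a fixed subset
$\V_f\subseteq\V$ see the target.
The image of camera $i\in\V_f$ is consistent with a fictitious target $o_i$,
whose pose may depend on $i$.

\subsection{Relative Rigid Body Motion}

A pose $g=(p,R)\in SE(3)$ and a velocity $V=(v,\omega)\in\R^6$ are represented
by the matrices
\[
g=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad
\hat V=\begin{bmatrix}\hat\omega&v\\0&0\end{bmatrix},
\]
where $\hat\omega x=\omega\times x$. The inverse of
$\omega\mapsto\hat\omega$ is written $\vee$.
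Let $g_{wi}$ and $g_{wo_i}$ be the poses of camera $i$ and target $o_i$ in the
world frame. Camera $i$ moves according to
$\dot g_{wi}=g_{wi}\hat V^b_{wi}$.
The relative poses are $g_{ij}:=g_{wi}^{-1}g_{wj}$ and
$g_{io_i}=(p_{io_i},R_{io_i}):=g_{wi}^{-1}g_{wo_i}$.
The targets are called static if all the $g_{wo_i}$ are constant.

\subsection{Communication Model}

Estimates are exchanged along the edges of a graph $G=(\V,\E)$, and $\N_i$
denotes the set of neighbors of camera $i$.

\begin{assum}\label{as:graph}
$G$ is a connected undirected graph which does not vary in time.
\end{assum}

\subsection{Average on SE(3)}

Put $\phi(R):=\tr(I_3-R)$ and $\psi(g):=\frac12\|p\|^2+\phi(R)$.
The average of the targets (\cite{Moakher}) is
\begin{equation}\label{eq:ave}
g^*:=\arg\min_{g\in SE(3)}\sum_{i\in\V_f}\psi(g^{-1}g_{wo_i}).
\end{equation}
In the frame of camera $i$, it reads $g_i^*=(p_i^*,R_i^*):=g_{wi}^{-1}g^*$.


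\section{Networked Visual Motion Observer}

\subsection{Review of Previous Works}

Camera $i$ keeps an estimate $\bar g_i=(\bar p_i,\bar R_i)$ of $g_i^*$, which
is driven by an input $u_{ei}=(v_{uei},\omega_{uei})$ through
\begin{equation}\label{eq:obs}
\dot{\bar g}_i=-\hat V^b_{wi}\bar g_i+\bar g_i\hat u_{ei}.
\end{equation}
A pose error $g=(p,R)$ is converted into a vector by
\[
E_R(g):=(p,e_R(R)),\qquad e_R(R):=\tfrac12(R-R^T)^\vee .
\]
The observer of \cite{TCST07} feeds back
$e_{ei}:=E_R(\bar g_i^{-1}g_{io_i})$, which is reconstructed from image data.
Like the analysis in \cite{HNF}, ours takes this reconstruction to be exact.

\subsection{The Observer under Imperfect Visibility}

Let $\delta_i=1$ for $i\in\V_f$ and $\delta_i=0$ otherwise.
The input proposed by \cite{HNF} is
\begin{equation}\label{eq:input}
u_{ei}=\delta_ik_ee_{ei}
+k_s\sum_{j\in\N_i}E_R(\bar g_i^{-1}g_{ij}\bar g_j),
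\end{equation}
with a visual feedback gain $k_e>0$ and a mutual feedback gain $k_s>0$.
We write $k:=k_e/k_s$.


\section{Averaging Performance}

This section states how closely the estimates approach the average of static
targets. The notation $R>0$ means $x^TRx>0$ for all $x\neq0$.
The symmetric part of a rotation by $\theta\in[0,\pi]$ has the eigenvalues
$1,\cos\theta,\cos\theta$, so for rotations $R>0$ means $\theta<\pi/2$.
We keep the following assumption of \cite{HNF}.

\begin{assum}\label{as:target}
\mbox{}
\begin{description}
\item[(i)] Some two of the targets $o_i$, $i\in\V_f$, differ both in position
and in orientation.
\item[(ii)] $(R_i^*)^TR_{io_i}>0$ for every $i\in\V_f$.
\end{description}
\end{assum}

\subsection{Definition of Approximate Averaging}

The spread of the targets is measured by the constants
\[
\rho_p:=\sum_{i\in\V_f}\|p_{io_i}-p_i^*\|^2,\quad
\rho_R:=\sum_{i\in\V_f}\phi((R_i^*)^TR_{io_i}),
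\]
which are positive by Assumption \ref{as:target}(i).

\begin{defn}\label{def:level}
Let $\varepsilon>0$.
The position estimates, respectively the orientation estimates, achieve
{\it $\varepsilon$-level averaging performance} if the first, respectively the
second, of the inequalities
\begin{align*}
\frac1n\sum_{i\in\V}\|\bar p_i-p_i^*\|^2
&<\varepsilon\frac{\rho_p}{|\V_f|},\\
\frac1n\sum_{i\in\V}\phi((R_i^*)^T\bar R_i)
&<\varepsilon\frac{\rho_R}{|\V_f|}
\end{align*}
holds from some finite time on.
\end{defn}

\subsection{Averaging Performance Analysis}

The admissible initial orientations form the set
\[
{\mathcal S}:=\{(\bar R_i)_{i\in\V}\mid (R_i^*)^T\bar R_i>0\ \ \forall i\in\V\}.
\]
The only preliminary fact we need is its invariance, which is also noted in
\cite{HNF}.

\begin{lem}\label{lem:inv}
Let the targets be static and let Assumption \ref{as:target}(ii) hold.
If the orientations of a solution of (\ref{eq:obs}), (\ref{eq:input}) start
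in ${\mathcal S}$, they remain in ${\mathcal S}$ for all $t\geq0$.
\end{lem}
\begin{pf}
See Appendix \ref{app:lem}.
\end{pf}

The main result is the following.

\begin{thm}\label{thm:main}
Let the targets be static and let Assumptions \ref{as:graph} and
\ref{as:target} hold.
For every $\epsilon>0$ there is a $k^*>0$, depending only on $\epsilon$, $G$,
$\V_f$ and the target poses, with the following property.
If $k_e/k_s\leq k^*$, then for every solution of (\ref{eq:obs}),
(\ref{eq:input}) with $(\bar R_i(0))_{i\in\V}\in{\mathcal S}$, both the
position estimates and the orientation estimates achieve $\epsilon$-level
averaging performance.
\end{thm}
\begin{pf}
See Appendix \ref{app:thm}.
\end{pf}

Theorem 5 of \cite{HNF} assumes in addition that
\[
\beta:=1-\sqrt{2\zeta}>0\quad\mbox{for some }
\zeta>\max_{i\in\V_f}\phi((R_i^*)^TR_{io_i}).
\]
For $\epsilon\in(0,1)$ and small $k$, it gives the level $\epsilon$ for
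positions and the level $\varepsilon_R=1-(1-\epsilon)\beta$ for orientations.
Since $\beta<1$, we have $\varepsilon_R>\epsilon$.
Hence Theorem \ref{thm:main} contains that theorem in full.
It also shows that the offset $1-\beta$ comes from the earlier estimates and
is not a property of the observer.

\begin{rem}
Summing individual errors to form an energy function follows \cite{HNF}, who
credit \cite{chopra}. The choice of the summand in (\ref{eq:U}) makes the
contribution of each edge factor, and keeping the visual term exact
eliminates $\beta$.
The last step of the proof adapts the classical compactness argument for the
lemma of \cite{Finsler}. It gives no formula for $k^*$.
Explicit levels in terms of $k$, which retain the offset, are derived by
\cite{HF} for $\V_f=\V$ and within the proof of \cite{HNF}.
\end{rem}


\section{Verification through an Example}

We illustrate the theorem in a case where the limit can be computed by hand.
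Let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$, let $\V_f=\{1,3\}$,
and let all the cameras be aligned with the world frame.
Give the two targets distinct positions and the orientations
$e^{\hat\xi\alpha}$ and $e^{-\hat\xi\alpha}$, where $\|\xi\|=1$ and
$0<\alpha<\pi/2$. The average orientation is $I_3$.

The solution starting from $\bar R_i(0)=I_3$ is
$\bar R_1=e^{\hat\xi\theta}$, $\bar R_2=I_3$, $\bar R_3=e^{-\hat\xi\theta}$
with
\[
\dot\theta=k_e\sin(\alpha-\theta)-k_s\sin\theta,\qquad\theta(0)=0 .
\]
The right-hand side decreases strictly and changes sign on $[0,\alpha]$.
Thus $\theta$ converges to its zero $\theta_\infty$, given by
\[
\tan\theta_\infty=\frac{k\sin\alpha}{1+k\cos\alpha}.
\]
A residual error is present for each $k>0$, so approximate averaging cannot be
replaced by exact convergence in Theorem \ref{thm:main}.
However, this error vanishes as $k\to0$.
For $\alpha=\pi/6$, the earlier level $\varepsilon_R$ always exceeds
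$\sqrt3-1\approx0.73$, whereas this solution achieves the level
$3\times10^{-4}$ at $k=0.02$.


\section{Conclusion}

We have derived the averaging theorem for the networked visual motion
observer under imperfect visibility from a minimum principle and a single
energy identity.
For static targets, under Assumptions \ref{as:graph} and \ref{as:target} and
with initial orientations in ${\mathcal S}$, orientations are averaged to any
prescribed accuracy by a small gain ratio, just as positions are.
Moving targets, changing visibility and directed graphs are not covered.


\begin{thebibliography}{99}

\bibitem[Chopra and Spong(2006)]{chopra}
N. Chopra and M. W. Spong.
Passivity-based control of multi-agent systems.
In {\it Advances in Robot Control}, pages 107--134, Springer, 2006.

\bibitem[Finsler(1937)]{Finsler}
P. Finsler.
\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen
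quadratischer Formen.
{\it Commentarii Mathematici Helvetici}, 9:188--192, 1937.

\bibitem[Fujita et~al.(2007)]{TCST07}
M. Fujita, H. Kawai and M. W. Spong.
Passivity-based dynamic visual feedback control for three dimensional target
tracking: stability and $L_2$-gain performance analysis.
{\it IEEE Trans. on Control Systems Technology}, 15(1):40--52, 2007.

\bibitem[Hatanaka and Fujita(2011)]{HF}
T. Hatanaka and M. Fujita.
Cooperative estimation of 3D target motion via networked visual motion
observer. arXiv:1107.5108, 2011.

\bibitem[Hatanaka et~al.(2011)]{CDC11}
T. Hatanaka, K. Hirata and M. Fujita.
Cooperative estimation of 3D target object motion via networked visual motion
observers.
{\it Proc. of the 50th IEEE Conference on Decision and Control},
pages 4979--4984, 2011.

\bibitem[Hatanaka et~al.(2012a)]{TAC12}
T. Hatanaka, Y. Igarashi, M. Fujita and M. W. Spong.
Passivity-based pose synchronization in three dimensions.
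{\it IEEE Trans. on Automatic Control}, 57(2):360--375, 2012.

\bibitem[Hatanaka et~al.(2012b)]{HNF}
T. Hatanaka, T. Nishi and M. Fujita.
Vision-based cooperative estimation of averaged 3D target pose under
imperfect visibility. arXiv:1204.2385, 2012.

\bibitem[Kim et~al.(2016)]{Kim}
J. Kim, J. Yang, H. Shim, J.-S. Kim and J. H. Seo.
Robustness of synchronization of heterogeneous agents by strong coupling and
a large number of agents.
{\it IEEE Trans. on Automatic Control}, 61(10):3096--3102, 2016.

\bibitem[Lee and Shim(2020)]{LS}
J. G. Lee and H. Shim.
A tool for analysis and synthesis of heterogeneous multi-agent systems under
rank-deficient coupling. {\it Automatica}, 117:108952, 2020.

\bibitem[Markley et~al.(2007)]{Markley}
F. L. Markley, Y. Cheng, J. L. Crassidis and Y. Oshman.
Averaging quaternions.
{\it Journal of Guidance, Control, and Dynamics}, 30(4):1193--1197, 2007.

\bibitem[Moakher(2002)]{Moakher}
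M. Moakher.
Means and averaging in the group of rotations.
{\it SIAM Journal on Matrix Analysis and Applications}, 24(1):1--16, 2002.

\bibitem[Pereira et~al.(2015)]{PBD}
P. O. Pereira, D. Boskos and D. V. Dimarogonas.
A common framework for attitude synchronization of unit vectors in networks
with switching topology. arXiv:1509.08343, 2015.

\bibitem[Wang and Ren(2026)]{WR}
D. Wang and W. Ren.
Distributed continuous-time optimization on the special orthogonal group
SO(3) over tree interaction graphs. arXiv:2609.20031, 2026.

\end{thebibliography}


\appendix

\section{Proof of Lemma \ref{lem:inv}}
\label{app:lem}

We first express the estimates and the targets relative to the average:
\begin{align*}
\tilde g_i=(p_i,R_i)&:=(g^*)^{-1}g_{wi}\bar g_i,\\
\tilde g_{o_i}=(p_{o_i},R_{o_i})&:=(g^*)^{-1}g_{wo_i}.
\end{align*}
Thus $\|p_i\|=\|\bar p_i-p_i^*\|$, $R_i=(R_i^*)^T\bar R_i$ and
$R_{o_i}=(R_i^*)^TR_{io_i}$.
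Regard $o_i$ as an additional, motionless neighbor of camera $i\in\V_f$.
That is, let $j$ range over cameras and targets, and put $w_{ij}=k_s$ for
$j\in\N_i$, $w_{ij}=k_e$ for $j=o_i$, and $w_{ij}=0$ otherwise.
Then (\ref{eq:obs}) and (\ref{eq:input}) become
\begin{equation}\label{eq:rel}
\dot{\tilde g}_i=\tilde g_i\hat u_{ei},\qquad
u_{ei}=\sum_jw_{ij}E_R(\tilde g_i^{-1}\tilde g_j).
\end{equation}

Recall that the rotation $R$ by $\theta$ about a unit axis $\xi$ is
represented by the unit quaternions
$q=\pm(\cos\frac\theta2+\xi\sin\frac\theta2)\in\R^4$.
Products of quaternions represent products of rotations, and
$\dot R=R\hat\omega$ corresponds to $\dot q=\frac12q\omega$.
If $h$ is the real part of $q$, then
\begin{equation}\label{eq:quat}
\begin{aligned}
e_R(R)&=\xi\sin\theta=2h(q-h),\\
\phi(R)&=2(1-\cos\theta)=4(1-h^2),
\end{aligned}
\end{equation}
and $R>0$ means $|h|>\gamma:=1/\sqrt2$.

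Let $q_j$ represent $R_j$ continuously in time, and let $h_j$ be its real
part. By Assumption \ref{as:target}(ii) and the initial condition, we can
choose the signs so that $h_j(0)>\gamma$ for all cameras and targets.
The real part of $q_i^{-1}q_j$ is the inner product $c_{ij}:=q_i^Tq_j$ in
$\R^4$, so (\ref{eq:quat}) gives
\[
\tfrac12\,q_i\,e_R(R_i^TR_j)=c_{ij}(q_j-c_{ij}q_i).
\]
Moreover, the position part of $\tilde g_i^{-1}\tilde g_j$ is
$R_i^T(p_j-p_i)$. Hence (\ref{eq:rel}) yields
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot p_i&=\sum_jw_{ij}(p_j-p_i),\\
\dot h_i&=\sum_jw_{ij}c_{ij}(h_j-c_{ij}h_i).
\end{aligned}
\end{equation}
Solutions exist for all $t\geq0$, since the position equation is affine and
$SO(3)$ is compact.

If $h_i,h_j\geq\gamma$, the vector parts of $q_i$ and $q_j$ have length at
most $\gamma$, and therefore
\begin{equation}\label{eq:c}
1\geq c_{ij}\geq h_ih_j-\gamma^2\geq0 .
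\end{equation}
In particular, $c_{ij}=0$ is then possible only if $h_i=h_j=\gamma$.

Now let $\mu:=\min_jh_j$, the minimum being over cameras and targets.
As long as $\mu>\gamma$, every index $i$ attaining the minimum has
$\dot h_i\geq0$. Indeed, targets do not move, and for a camera each term of
$\dot h_i$ in (\ref{eq:dyn}) is nonnegative by (\ref{eq:c}).
The right derivative of the continuous function $\mu$ is the smallest of
these $\dot h_i$. Thus $\mu$ is nondecreasing as long as it exceeds $\gamma$,
and it never reaches $\gamma$. \qed


\section{Proof of Theorem \ref{thm:main}}
\label{app:thm}

By Appendix \ref{app:lem}, the state $x=(p_i,q_i)_{i\in\V}$ stays in the
closed set
\[
K:=\{x\mid \|q_i\|=1,\ h_i\geq\gamma\ \ \forall i\in\V\}.
\]
Define the energy function
\begin{equation}\label{eq:U}
U:=\sum_{i\in\V}\Big(\frac12\|p_i\|^2+1-h_i\Big)\geq0 .
\end{equation}
We have $\sum_{i\in\V}\|p_i\|^2\leq2U$ and, by (\ref{eq:quat}),
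$\sum_{i\in\V}\phi(R_i)\leq8U$.
It therefore suffices to show that, from some time on,
\[
U<\eta:=\frac{n\epsilon\min\{\rho_p,\rho_R\}}{8|\V_f|}.
\]

{\it Step 1: the energy identity.}
Differentiating $U$ along (\ref{eq:dyn}) and pairing the two terms that belong
to each edge $\{i,j\}$ of $G$, we obtain
\begin{equation}\label{eq:dU}
\dot U=-k_sA-k_eB,
\end{equation}
where, with $c_i:=q_i^Tq_{o_i}$,
\begin{align*}
A&:=\sum_{\{i,j\}\in\E}
\Big(\|p_i-p_j\|^2+c_{ij}(1-c_{ij})(h_i+h_j)\Big),\\
B&:=\sum_{i\in\V_f}\Big(p_i^T(p_i-p_{o_i})+c_i(h_{o_i}-c_ih_i)\Big).
\end{align*}
These continuous functions of $x$ do not involve the gains.
By (\ref{eq:c}), every term of $A$ is nonnegative on $K$.

{\it Step 2: if $x\in K$, $A=0$ and $U>0$, then $B>0$.}
On every edge, $A=0$ forces $p_i=p_j$ and $c_{ij}\in\{0,1\}$, and either value
of $c_{ij}$ gives $h_i=h_j$.
As $G$ is connected, all cameras share the values $p_i=p$ and $h_i=h$.
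By (\ref{eq:ave}), the average of the $\tilde g_{o_i}$ is the identity.
In particular $\sum_{i\in\V_f}p_{o_i}=0$, so the position terms of $B$ add up
to $|\V_f|\|p\|^2\geq0$.

If $h=\gamma$, then $h_{o_i}>h$ and, by (\ref{eq:c}), $0<c_i\leq1$.
Every orientation term of $B$ is then positive, and so $B>0$.

If $h>\gamma$, then $c_{ij}=1$ on every edge, so all cameras share one
quaternion $q$. Following \cite{Markley}, put
$M:=\sum_{i\in\V_f}q_{o_i}q_{o_i}^T$.
For any rotation $R$ with quaternion $r$, (\ref{eq:quat}) gives
\[
\sum_{i\in\V_f}\phi(R^TR_{o_i})=4\big(|\V_f|-r^TMr\big).
\]
This is minimal at the identity $\one=[1\ 0\ 0\ 0]^T$.
Hence $M\one=\lambda\one$, where $\lambda$ is the largest eigenvalue of $M$.
This eigenvalue is simple, because $M$ is positive semidefinite and
\[
\lambda=\sum_{i\in\V_f}h_{o_i}^2>\frac{|\V_f|}2=\frac{\tr M}2 .
\]
The orientation terms of $B$ add up to $q^TM\one-h\,q^TMq$, and therefore
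\[
B=|\V_f|\|p\|^2+h\,(\lambda-q^TMq).
\]
This is positive unless $p=0$ and $q=\one$, that is, unless $U=0$.

{\it Step 3: choice of the gain ratio.}
For $k\in(0,1]$, consider the closed sets
\[
C_k:=\{x\in K\mid U\geq\eta,\ \ A/k+B\leq k\},
\]
which shrink as $k$ decreases because $A\geq0$.
They are compact. Indeed, up to linear and bounded terms, $A+B$ equals the
quadratic form
\[
\sum_{\{i,j\}\in\E}\|p_i-p_j\|^2+\sum_{i\in\V_f}\|p_i\|^2,
\]
which is positive definite since $G$ is connected and $\V_f\neq\emptyset$.
A point lying in every $C_k$ would satisfy $A=0$, $B\leq0$ and $U>0$,
contrary to Step 2.
Hence $C_{k^*}$ is empty for some $k^*>0$, which depends only on $\epsilon$,
$G$, $\V_f$ and the target poses.

Let $k=k_e/k_s\leq k^*$. Since $C_k$ is empty, (\ref{eq:dU}) gives
\[
\dot U=-k_e(A/k+B)<-k_ek\qquad\mbox{whenever }U\geq\eta .
\]
Thus $U$ falls below $\eta$ in finite time and never returns to $\eta$. \qed

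\end{document}
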